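# WHAT INVERSE WEIGHTING LOSES: EXACT REGRESSION RATES UNDER TWICE CENSORSHIP WITHOUT POSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The B-spline regression estimator of Laroussi [11] fits the uncensored observations with weights $1/g$, where the probability $g$ of being uncensored is known and bounded away from zero. We determine how far it can be improved when $g$ may vanish, at any speed, at the two ends of the range of the response. We assume a Hölder regression function, design and response densities bounded above and below on $[0,1]$, and independent twice censorship whose left censoring variable has no positive atom. For each such censoring law we find the order of the minimax $L_2$ risk in four situations: with $g$ and the uncensored pairs, with all the covariates in addition, with all the data and $g$, and with all the data but $g$ known only within a factor of two. These can be four different powers of $n$, and the weighted spline estimator with the best nonrandom equidistant knots can have a fifth, slower one. Its risk is at most a constant times the fourth root of the smallest of these minimax risks, and the exponent $1/4$ is best possible.

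*Key words and phrases.* Least squares regression, B-spline function, twice censored data, minimax lower bound, inverse probability weighting.

## 1. Introduction

For complete data, the best mean integrated squared error for a regression function of smoothness $s$ has order $n^{-2s/(2s+1)}$. See Stone [16] and, for least squares splines, Györfi et al. [6]. Koul et al. [10] adapted least squares to right censored responses by dividing by the probability of being uncensored, and Kohler et al. [9] proved the consistency of nonparametric estimates built on this idea.

Two models describe censoring from both sides: the double censorship of Turnbull [18] and the twice censorship of Patilea and Rolin [14]. In the second, Messaci [13] studied local averaging, Kebabi et al. [7] least squares, and Volgushev and Dette [19] conditional quantiles. Laroussi [11] treats the various schemes together through the function $g(y)=P(\delta=0\mid Y=y)$ and studies the almost sure convergence of a weighted B-spline estimator. That estimator takes $g$ as known, and its criterion ignores the censored observations. Hypothesis H of [11] requires $\inf g>0$, and the support conditions of [7] and [13] play the same role.

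When the weights are bounded, discarding incomplete observations typically costs a constant factor in efficiency (Robins et al. [15]). The recent minimax estimator of Conanec et al. [3] for censored circular data also assumes such a bound. Without it, rates can deteriorate. This was shown by Chen and Lo [2] for the product-limit estimator, and by Khan and Tamer [8] and Ma and Wang [12] for inverse weighted means. We know of no published minimax rate for twice censored regression when $g$ vanishes.

We compute this rate, with no assumption on how fast $g$ vanishes, and we measure separately what each feature of the estimator of [11] costs. Under the assumptions of Section 2, the conclusions are as follows, up to constants.

- Trimming the weights makes the estimator optimal among all procedures that use only the uncensored pairs and $g$. Without trimming it can be slower by a power of $n$.
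- Using the censored observations can replace that optimal risk by its square, and never by less.
- Not knowing $g$ can cost a power of $n$, even when its order of magnitude is given. Revealing the single number $g(1/2)$ removes this cost.

In each of the four situations we also obtain a necessary and sufficient condition for Stone's rate, which replaces H.

Section 2 gives the model, the estimators and two lemmas. Section 3 contains the theorems and their proofs. Section 4 works out examples, which show that the comparisons are sharp.

## 2. Model and B-spline estimator

First, fix $s>0$ and $D\ge2$. Let $\mathcal P$ be the set of laws of $(X,Y)\in[0,1]^2$ such that

- the law $\mu$ of $X$ and the conditional laws of $Y$ given $X$ have densities with values in $[1/D,D]$;
- $r(x)=E(Y\mid X=x)$ has a derivative of order $k=\lceil s\rceil-1$, and $|r^{(k)}(x)-r^{(k)}(x')|\le D|x-x'|^{s-k}$.

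For a variable $V$, write $F_V$ for its distribution function and $S_V=1-F_V$. Let $L\in[0,\infty)$, $R\in[0,\infty]$ and $(X,Y)$ be independent. Put
$$T=\min(Y,R),\qquad Z=\max(T,L),\qquad \delta=1_{\{L<R<Y\}}+2\cdot1_{\{T\le L\}}.$$
The data are $n$ independent copies of $(X,Z,\delta)$. Almost surely $P(\delta=0\mid X,Y)=g(Y)$, where $g=F_LS_R$. On $(0,\infty)$, the sub-distributions of $Z$ for $\delta=0,1,2$ are
$$g f_Y\,dt,\qquad F_LS_Y\,dF_R,\qquad (1-S_YS_R)\,dF_L .\tag{2.1}$$
The same formulas hold conditionally on $X$. We replace H by the following hypothesis on the law $Q$ of $(L,R)$.

- **H′:** $g>0$ on $(0,1)$, and $L$ has no atom in $(0,\infty)$.

This allows right censorship ($L=0$) and left censorship ($R=\infty$). Put $\tau(t)=\min(t,1-t)$ and, for $0<t\le1/2$, put $g_0(t)=g(t)$ and $g_1(t)=g(1-t)$. By monotonicity, for $0<t\le t'\le 1/2$,
$$g_0(t)\le F_L(t)\le\frac{g_0(t)}{g(1/2)},\qquad g_1(t)\le S_R(1-t)\le\frac{g_1(t)}{g(1/2)},\qquad g_j(t)\le\frac{g_j(t')}{g(1/2)}.\tag{2.2}$$

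Second, fix an integer degree $M\ge s$ and cut $[0,1]$ into $K$ equal cells. Let $\mathcal S$ be a space of splines of degree $M$ whose knots are the cell boundaries, with multiplicities between $1$ and $M+1$. Given weights $W_i\ge0$ and responses $U_i$, set
$$\tilde r_n\in\arg\min_{f\in\mathcal S}\sum_{i=1}^nW_i\,|f(X_i)-U_i|^2,\qquad r_n=\min(1,\max(0,\tilde r_n)).\tag{2.3}$$
The estimator of [11] corresponds to
$$W_i=1_{\{\delta_i=0\}}/g(Z_i),\qquad U_i=Z_i,\tag{2.4}$$
except that we truncate at the known bound $1$ instead of $\max_iZ_i$.

The risk of an estimator $\hat r$ is $E\int|\hat r-r|^2d\mu$. Let $\mathcal R_0$ be the maximal risk over $\mathcal P$ of (2.3)–(2.4), minimized over nonrandom $K\le n$ and multiplicities. Our bounds hold for any measurable choice of the minimizer. Let $\mathcal R_1,\mathcal R_2,\mathcal R_3$ be the minimax risks over $\mathcal P$ when $Q$ is known and one observes, respectively,

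1. the indicators $1_{\{\delta_i=0\}}$ and the pairs $(X_i,Z_i)$ with $\delta_i=0$;
2. these data and all the covariates $X_i$;
3. all the triples $(X_i,Z_i,\delta_i)$.

Thus $\mathcal R_1$ is a lower bound for the criterion of [11] with any knots and degree chosen from the uncensored pairs. If the choice also uses the other covariates, $\mathcal R_2$ is a lower bound.

Let $\mathcal N(Q)$ be the set of twice censorship laws $Q'$ that satisfy H′ and whose function $g'$ obeys $g/2\le g'\le2g$ on $(0,1)$. Let $\mathcal R_4$ be the minimax risk over $\mathcal P\times\mathcal N(Q)$ when all the triples are observed and $Q'$ is unknown.

Finally, define $\alpha_j,\gamma\in(0,1/2)$ and $\beta_j\in(0,1/4)$, for $j=0,1$, as the unique solutions of
$$\int_{\alpha_j}^{1/2}\frac{dt}{g_j(t)}=n\alpha_j^{2+1/s},\qquad \int_{\sqrt{\beta_j}}^{1/2}\frac{t^2\,dt}{g_j(t)}=n\beta_j^{2+1/s},\qquad \int_\gamma^{1/2}\frac{dt}{g(t)}=n\gamma^2.\tag{2.5}$$
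Put $\alpha=\max(\alpha_0,\alpha_1)$ and $\beta=\max(\beta_0,\beta_1)$.

Throughout, $n$ is large. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $s,D,M$ and $Q$. All the solutions of (2.5) tend to zero. Since $g\le1$, we have $\alpha_j,\beta_j\ge cn^{-s/(2s+1)}$.

**Lemma 2.1.** *Let $(X_i,W_i,U_i)$ be i.i.d., with $\mu$ and $r$ as in $\mathcal P$. Suppose that*
$$\tfrac12\le E(W\mid X)\le1,\qquad |E(W(U-r(X))\mid X)|\le b,\qquad E(W^2(1+U^2)\mid X)\le v.$$
*If all the multiplicities equal $M+1$, the risk of (2.3) is at most $C(K^{-2s}+b^2+vK/n)$.*

*Proof.* The fit is computed separately on each cell $I$. Let $\phi$ be the vector of monomials of degree at most $M$, rescaled to $I$ and zero outside it. Let $r_I$ be a Taylor polynomial with $|r-r_I|\le CK^{-s}$ on $I$. Put
$$\Gamma=\frac Kn\sum_iW_i\phi(X_i)\phi(X_i)^\top,\qquad z=\frac Kn\sum_iW_i(U_i-r_I(X_i))\phi(X_i).$$
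The smallest eigenvalue of $E\Gamma$ is at least some $c_0>0$. The entries of $\Gamma$ and $z$ have variance at most $CvK/n$, and $|Ez|\le C(b+K^{-s})$.

By Chebyshev's inequality, the smallest eigenvalue of $\Gamma$ is at least $c_0/2$ outside an event of probability $CvK/n$. In that case $\tilde r_n-r_I=\phi^\top\Gamma^{-1}z$ is bounded by $C|z|$ on $I$. On the exceptional event we use $|r_n-r|\le1$. Multiply by $\mu(I)$ and sum over the cells. □

We shall mostly use the lemma in the following form:
$$b\le C\varepsilon,\quad v\le Cn\varepsilon^{2+1/s},\quad K=\lceil\varepsilon^{-1/s}\rceil\quad\Longrightarrow\quad\text{risk}\le C\varepsilon^2.\tag{2.6}$$

The next lemma supplies the least favourable perturbations, in the spirit of Donoho and Liu [4].

**Lemma 2.2.** *Let $j,p\in\{0,1\}$, $0<u<1/2$ and $\lambda\int_u^{1/2}t^{2p}g_j^{-1}dt=u^{p+1}$. Put $h(t)=\min(1,\lambda t^p/g_j(t))$ on $(0,1/2]$ and $h=0$ elsewhere. Then*
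$$\int t^ph\,dt\asymp u^{p+1},\qquad\int g_jh^2\,dt\le2\lambda u^{p+1}.$$
*If $p=0$, then also $\int(1/2-t)h\,dt\asymp u$.*

*Proof.* Splitting the integral at $u$ gives $\int t^ph\le2u^{p+1}$. The second bound follows from $g_jh^2\le\lambda t^ph$.

If $g_j(t)\ge\lambda t^p$ on $[u,1/2]$, then $\int t^ph\ge u^{p+1}$. Otherwise $g_j(t_*)<\lambda t_*^p$ for some $t_*\ge u$. Then (2.2) gives $h\ge c$ on $[t_*/2,t_*]$, so $\int t^ph\ge cu^{p+1}$.

For $p=0$, (2.2) gives $\int_0^{1/4}h\ge c\int h$, which proves the last assertion. □

By (2.5), the lemma applies with the following three values of $(p,u,\lambda)$:
$$\big(0,\ \alpha_j,\ \alpha_j^{-1-1/s}/n\big),\qquad \big(1,\ \sqrt{\beta_j},\ \beta_j^{-1-1/s}/n\big),\qquad \big(0,\ \gamma,\ 1/(n\gamma)\big),$$
the last with $j=0$. Call the resulting functions $h_{\alpha_j}$, $h_{\beta_j}$ and $h_\gamma$. They satisfy
$$\int g_jh_{\alpha_j}^2\le\frac{2\alpha_j^{-1/s}}n,\qquad\int g_jh_{\beta_j}^2\le\frac{2\beta_j^{-1/s}}n,\qquad\int gh_\gamma^2\le\frac2n.\tag{2.7}$$

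## 3. Results

**Theorem 3.1.** *For every twice censorship law $Q$ satisfying H′,*
$$\mathcal R_1\asymp\alpha^2,\qquad \mathcal R_2\asymp\min(\alpha_0,\alpha_1)^2+\beta^2,\qquad\mathcal R_3\asymp\beta^2,\qquad\mathcal R_4\asymp\beta^2+\gamma^2.$$
*The upper bounds are attained by estimators of the form (2.3) that depend on $Q$ only through $g$. The bound $C\beta^2$ is also attained uniformly over $\mathcal P\times\mathcal N(Q)$ by an estimator that is told the one number $g'(1/2)$.*

These formulas have a simple reading. Responses close to an end of $[0,1]$ are rarely seen uncensored. The covariates of the censored observations show how much mass is missing, and this mass can be assigned to the harder end. The full data show at which end it lies. If the censoring law is unknown, however, a small $Y$ and a small $R$ are almost indistinguishable, because both are nearly always hidden by $L$.

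*Proof.* **Step 1: a family of alternatives.** Let $\psi$ be a function on $[0,1]$ with
$$|\psi|\le C,\qquad\Big|\int(y-\tfrac12)\psi(y)\,dy\Big|\asymp\varepsilon,\tag{3.1}$$
and let $K=\lceil\varepsilon^{-1/s}\rceil$. Fix a nonzero $C^\infty$ function $\varphi$ with compact support in $(0,1)$, $|\varphi|\le1$ and $\int\varphi=0$. For $\omega\in\{0,1\}^K$ and a small constant $\theta$, give $(X,Y)$ the density
$$1+\varphi_\omega(x)\psi(y),\qquad\varphi_\omega(x)=\theta\sum_{k=1}^K\omega_k\varphi(Kx-k+1).$$
The regression function is
$$r_\omega(x)=\frac12+\frac{\varphi_\omega(x)\int(y-\frac12)\psi}{1+\varphi_\omega(x)\int\psi}.$$
Its Hölder constant is at most $C\theta\varepsilon K^s\le C\theta$, so these laws belong to $\mathcal P$ when $\theta$ is small. Changing $\omega_k$ changes $r_\omega$ only on the $k$th cell, by at least $c\theta^2\varepsilon^2/K$ in squared $L_2$ norm.

The $\chi^2$ divergence of one observation with $\omega_k=1$ from one with $\omega_k=0$ is at most $\theta^2J/K$. In the three experiments, $J$ is as follows.

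- In experiment 1, $J=\int g\psi^2$. Indeed, the probability of censoring does not depend on $\omega$, since $\int\varphi=0$.
- In experiment 2, if $\int\psi=0$, then $J=\int g\psi^2+(\int g\psi)^2/\int(1-g)\le C\int g\psi^2$. The second term is absent if $g=1$ almost everywhere.
- In experiment 3, if $\psi=\Delta'$ with $\Delta(0)=\Delta(1)=0$, then (2.1) and $1-(1-t)S_R(t)\ge t$ give
$$J\le\int g\,\Delta'^2\,dt+\int_{(0,1)}\frac{\Delta^2}{\tau}\,(F_L\,dF_R+S_R\,dF_L).\tag{3.2}$$

Suppose that
$$J\le C\varepsilon^{-1/s}/n.\tag{3.3}$$
The Kullback divergence between neighbouring $n$-samples is then at most $C\theta^2$. For small $\theta$ their total variation distance is at most $1/2$. By Assouad's lemma [17, Theorem 2.12], every estimator of $\omega$ makes at least $K/4$ errors on average for some $\omega$. The minimax risk is therefore at least $c\varepsilon^2$.

**Step 2: lower bounds for $\mathcal R_1,\mathcal R_2,\mathcal R_3$.** For $\mathcal R_1$, take $\psi(y)=h_{\alpha_0}(y)$ or $\psi(y)=h_{\alpha_1}(1-y)$. Lemma 2.2 and (2.7) give (3.1) and (3.3) with $\varepsilon=\alpha_0$ or $\varepsilon=\alpha_1$.

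For $\mathcal R_3$, fix $j$ and write $h=h_{\beta_j}$. For $k\ge2$, let $t_k=2^{-k}$ and let $\bar h_k$ be the mean of $h$ on $[t_k,2t_k]$. Let $\Delta$ be the sum of the tent functions with base $[t_k/2,t_k]$ and slopes $\pm\bar h_k$, reflected about $1/2$ if $j=1$. Then $\psi=\Delta'$ satisfies $|\psi|\le1$ and
$$\Big|\int(y-\tfrac12)\psi\Big|=\int\Delta=\frac1{16}\sum_k\bar h_kt_k^2\asymp\int th\,dt\asymp\beta_j.$$
The measure $F_L\,dF_R+S_R\,dF_L$ gives mass at most $2F_L(t)$ to $(0,t)$, and at most $2S_R(1-t)$ to $(1-t,1)$. On the $k$th tent, $\Delta^2/\tau\le\bar h_k^2t_k$. Thus (3.2), (2.2) and Jensen's inequality give
$$J\le C\sum_k\bar h_k^2\,t_k\,g_j(t_k)\le C\int g_jh^2.$$
By (2.7), condition (3.3) holds with $\varepsilon=\beta_j$. Hence $\mathcal R_3\ge c\beta^2$. The same bound holds for $\mathcal R_2$ and $\mathcal R_4$, which are at least $\mathcal R_3$.

For the other term of $\mathcal R_2$, let $\varepsilon=\min(\alpha_0,\alpha_1)$ and $c_j=\varepsilon/\int h_{\alpha_j}\le C$. The function
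$$\psi(y)=c_0h_{\alpha_0}(y)-c_1h_{\alpha_1}(1-y)$$
has integral zero. Its two parts contribute to the integral in (3.1) with the same sign, so (3.1) holds. Condition (3.3) follows from (2.7), since $\alpha_j\ge\varepsilon$.

**Step 3: the bound $\mathcal R_4\ge c\gamma^2$.** We move hazard from the right censoring variable to the response. Let $X$ be uniform and independent of $Y$. Under hypothesis $i\in\{0,1\}$, give $Y$ the hazard rate
$$(1-t)^{-1}+i\theta h_\gamma(t),\qquad 0<t<1.$$
Replace $R$ by $\min(R,R'')$, where $R''$ is independent of the other variables and has hazard rate $1/2-i\theta h_\gamma(t)$ on $(0,1)$ and $0$ afterwards.

For small $\theta$, both laws of $(X,Y)$ are in $\mathcal P$. Both censoring laws are in $\mathcal N(Q)$, because $e^{-1/2}\le S_{R''}\le1$. The two constant regression functions differ by
$$\int_0^1(1-t)\Big(1-\exp\Big(-\theta\int_0^th_\gamma\Big)\Big)dt\ge c\theta\gamma.$$

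The product $S_YS_{R''}$ is the same under both hypotheses. So the part $\delta=2$ of the law of the data does not change, and neither does $G=gS_YS_{R''}\le g$. The parts $\delta=0$ and $\delta=1$ are
$$G\cdot\big((1-t)^{-1}+i\theta h_\gamma\big)\,dt\qquad\text{and}\qquad F_LS_YS_{R''}\,dF_R+G\cdot\big(\tfrac12-i\theta h_\gamma\big)\,dt .$$
The $\chi^2$ divergence for one observation is therefore at most $3\theta^2\int gh_\gamma^2\le6\theta^2/n$. For small $\theta$, the two $n$-samples are within $1/2$ in total variation. Le Cam's two-point argument gives $\mathcal R_4\ge c\gamma^2$.

**Step 4: upper bounds for $\mathcal R_1$ and $\mathcal R_2$.** For $\mathcal R_1$, take
$$W=1_{\{\delta=0,\ \tau(Z)\ge\alpha\}}/g(Z),\qquad U=Z.$$
Then $E(W\mid X)\ge1-2D\alpha$. We may take $b=2D\alpha$ and, by (2.5), $v=Cn\alpha^{2+1/s}$. Now apply (2.6).

For $\mathcal R_2$, suppose that $\alpha_0\le\alpha_1$; the other case is obtained by reflection. Let $\varepsilon=\max(\alpha_0,\beta_1)$ and take
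$$W=1,\qquad U=1-1_{\{\delta=0,\ \varepsilon\le Z\le1-\sqrt\varepsilon\}}\,\frac{1-Z}{g(Z)}.$$
This places the unseen mass at an endpoint, much as in Efron's convention [5] for the product-limit estimator. The bias is at most $D\varepsilon+D\varepsilon/2$, and (2.5) gives $v\le Cn\varepsilon^{2+1/s}$. Again (2.6) applies.

**Step 5: estimation of $1/g$.** In Steps 5 and 6, the symbols $F_L,S_R,g$ refer to the true law in $\mathcal N(Q)$, and $g^*$ denotes the given function of $Q$. The constants in (2.2) and the integrals in (2.5) change by at most a factor of two. Write $\|\cdot\|$ for the $L_2$ norm of a random variable.

Split the sample into four blocks of size $\nu=\lfloor n/4\rfloor$. For $0<t<1$ put
$$e(t)=(n\tau(t)g(t))^{-1/2},\qquad q(t)=1/(\nu F_Z(t)).$$
Since $F_Z=F_LF_T$ and $F_T(t)\ge t/D$, we have $q(t)\le C/(ntg(t))\le Ce(t)^2$. We follow the order of identification used in [14], through the identity
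$$\frac1{g(t)}=\frac{\pi\exp(-\Lambda(t))}{F_L(t)S_T(t)},\qquad\pi=S_Y(1/2),\qquad\Lambda(t)=\int_{1/2}^t\frac{f_Y}{S_Y}.\tag{3.4}$$

*(a) The factor $1/F_L$.* On the first block, let $N(t)=\#\{i:Z_i\le t\}$ and
$$\tilde w(t)=\prod_{Z_i\ge t,\ \delta_i=2}\Big(1+\frac1{N(Z_i)}\Big),\qquad\hat w(t)=\min\Big(\tilde w(t),\frac8{g^*(t\wedge\frac12)}\Big),\qquad\xi=\hat wF_L-1.$$
The product is a time reversal of the weight used in [10]. We have $\hat w\ge1$ and, by (2.2), $|\xi|\le C$. Moreover $\hat w=\tilde w$ wherever $\tilde wF_L\le4$.

Let time run downwards from $+\infty$. By (2.1), the process counting the observations with $\delta=2$ has the continuous compensator $\int N\,dF_L/F_L$. Let $\mathcal M$ be the associated martingale; see [1] for the calculus used here. Define the stopping time
$$\sigma=\sup\{t>0:\ N(t)<\nu F_Z(t)/2\ \text{ or }\ \tilde w(t)F_L(t)>2\},\qquad\sup\emptyset=0.$$
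The process $V(t)=(\tilde wF_L)(t\vee\sigma)$ is bounded by $4$, and the product rule gives
$$V(t)-1=\int_{[t\vee\sigma,\infty)}\frac{\tilde w(u+)F_L(u)}{N(u)}\,d\mathcal M(u).$$
So $V$ is a martingale in reversed time, and
$$E(V(t)-1)^2\le\frac8\nu\int_t^\infty\frac{dF_L}{F_TF_L^2}\le8q(t).$$

The process $N/(\nu F_Z)$ is also a reversed martingale, with mean one and variance at most $q$. If $\sigma>t$, then either this process falls below $1/2$ on $(t,\infty)$, or $V(t)\ge2$. The inequalities of Kolmogorov and Chebyshev give $P(\sigma>t)\le12q(t)$.

Now $|\xi(t)-(V(t)-1)|\le C1_{\{\sigma>t\}}$. The covariance of $V(t)$ and $V(t')$ is the variance of $V(t\vee t')$, and $P(\sigma>t,\sigma>t')\le12q(t\vee t')$. Also $\Lambda'\le C$ on $(0,1/2]$. It follows that
$$\|\xi(t)\|^2\le Cq(t),\qquad\Big\|\int_t^{1/2}\xi\,d\Lambda\Big\|^2\le C\int_t^{1/2}uq(u)\,du\le\frac Cn\int_t^{1/2}\frac{du}{g(u)},\tag{3.5}$$
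the second bound being for $t\le1/2$.

*(b) The factor $S_T$.* On the second block, let
$$\tilde S(t)=\frac1\nu\sum_i1_{\{\delta_i\ne2,\ Z_i>t\}}\hat w(Z_i).$$
Given the first block, its mean is $\int_{(t,1)}(1+\xi)\,dF_T$ and its variance is at most $CS_T(t)/(nF_L(t))$. By (3.5),
$$\Big\|\int_{(t,1)}\xi\,dF_T\Big\|\le\frac C{\sqrt{nF_L(t)}}\int_{(t,1)}\frac{dF_T}{\sqrt{F_T}}\le\frac{CS_T(t)}{\sqrt{nF_L(t)}}.$$
The known function $\ell(t)=(1-t)g^*(t\vee\frac12)/(2D)$ satisfies $\ell\le S_T\le C\ell$. Put $\hat S=\max(\tilde S,\ell)$ and $\zeta=S_T/\hat S-1$. Since $F_LS_T=gS_Y$, we obtain
$$|\zeta|\le C,\qquad\|\zeta(t)\|\le C\Big\|\frac{\hat S(t)}{S_T(t)}-1\Big\|\le\frac C{\sqrt{n(1-t)g(t)}}\le Ce(t).\tag{3.6}$$

*(c) The function $\Lambda$.* On the third block, let
$$\hat\Lambda(t)=\frac1\nu\sum_{\delta_i=0}\big(1_{\{Z_i\le t\}}-1_{\{Z_i\le1/2\}}\big)\frac{\hat w(Z_i)}{\hat S(Z_i)}.$$
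Given the first two blocks, its mean is $\int_{1/2}^t(1+\xi)(1+\zeta)\,d\Lambda$ and its variance is at most
$$\frac Cn\,\Big|\int_{1/2}^t\frac{du}{(1-u)^2g(u)}\Big|.$$
We have $(1+\xi)(1+\zeta)-1=\xi+O(|\zeta|)$. For $t\le1/2$, (3.5), (3.6) and the Cauchy–Schwarz inequality therefore give
$$\|\hat\Lambda(t)-\Lambda(t)\|^2\le\frac Cn\int_t^{1/2}\frac{du}{g(u)}\le Ce(t)^2.\tag{3.7}$$
For $t>1/2$, the conditional bias has norm at most $C\int_{1/2}^te(u)(1-u)^{-1}du$. On this range $g(u)\ge cg(t)$ by (2.2), so $\|\hat\Lambda(t)-\Lambda(t)\|\le Ce(t)$ again.

*(d) The scalar $\pi$.* If $g(1/2)$ is unknown, take $\hat\pi=\exp\hat\Lambda(\gamma)$. Both $\hat\Lambda(\gamma)$ and $\Lambda(\gamma)$ are nonpositive, and $\exp\Lambda(\gamma)=\pi/S_Y(\gamma)=\pi+O(\gamma)$. The first inequality of (3.7) and (2.5) give $\|\hat\pi-\pi\|\le C\gamma$.

If $g(1/2)$ is known, take $\hat\pi=\hat S(\frac12)/(\hat w(\frac12)g(\frac12))$. Since $|1/\hat w-F_L|\le|\xi|$, (3.5) and (3.6) give $\|\hat\pi-\pi\|\le Cn^{-1/2}$.

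In either case, estimate $1/g$ by
$$\hat\eta=\min\big(\hat\pi\exp(-\hat\Lambda)\,\hat w/\hat S,\ 2/g^*\big).$$
Then $0\le\hat\eta g\le4$, and
$$|\hat\eta g-1|\le C\big(|\hat\pi-\pi|+|\hat\Lambda-\Lambda|+|\xi|+|\zeta|\big).$$
This is trivial when the bracket exceeds one. Otherwise it follows from (3.4), from $\pi\ge1/(2D)$ and from $2/g^*\ge1/g$. Hence
$$\|\hat\eta(t)g(t)-1\|\le C\big(\|\hat\pi-\pi\|+e(t)\big).\tag{3.8}$$

**Step 6: upper bounds for $\mathcal R_3$ and $\mathcal R_4$.** The data show on which side of $1/2$ the response lies, through the identity
$$F_L(\tfrac12)-P(Z\le\tfrac12\mid X,Y)=g(\tfrac12)\,1_{\{Y>1/2\}}.$$
On the fourth block, use (2.3) with $W=1$, $K=\lceil\beta^{-1/s}\rceil$ and
$$U=\hat\eta(\tfrac12)\Big(\frac1{\hat w(\frac12)}-1_{\{Z\le1/2\}}\Big)+1_{\{\delta=0,\ \tau(Z)\ge\sqrt\beta\}}\big(Z-1_{\{Z>1/2\}}\big)\hat\eta(Z).$$
With $1/g$ and $1/F_L$ in place of $\hat\eta$ and $\hat w$, the mean of $U$ given $(X,Y)$ would equal $Y$ when $\tau(Y)\ge\sqrt\beta$. It would differ from $Y$ by $\tau(Y)$ otherwise. So, given the first three blocks, Lemma 2.1 applies with
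$$v=C\Big(1+\int_{\tau\ge\sqrt\beta}\frac{\tau^2}g\Big)\le Cn\beta^{2+1/s},$$
$$b=C\Big(\beta+|\xi(\tfrac12)|+|\hat\eta(\tfrac12)g(\tfrac12)-1|+\int_{\tau\ge\sqrt\beta}\tau\,|\hat\eta g-1|\,dt\Big).$$
By the Cauchy–Schwarz inequality and (2.5),
$$\int_{\tau\ge\sqrt\beta}\tau e\,dt\le\Big(\frac1n\int_{\tau\ge\sqrt\beta}\frac{\tau^2}g\Big)^{1/2}\Big(\int_{\tau\ge\sqrt\beta}\frac{dt}\tau\Big)^{1/2}\le C\beta^{1+1/(2s)}\sqrt{\log(1/\beta)}\le C\beta.$$
Since $n^{-1/2}\le C\beta$, (3.8) gives $\|b\|\le C(\beta+\|\hat\pi-\pi\|)$. The risk is thus at most $C(\beta^2+\|\hat\pi-\pi\|^2)$. The two choices of $\hat\pi$ in Step 5(d) give the remaining assertions. □

We now return to the estimator with untrimmed weights.

**Theorem 3.2.** *Under H′, $\mathcal R_0\le C\alpha$. If moreover $g(t)\asymp t^a(1-t)^b$ with $a,b\ge0$ and $d=\max(a,b)>1$, then*
$$\mathcal R_0\asymp n^{-2s/(2ds+1)}.$$

*Proof.* Put $m=n/K$ and $p_m=\int_0^1\min(1,1/(mg))\,dt$.

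**Upper bounds.** We claim that, with multiplicities $M+1$, the risk is at most
$$C(K^{-2s}+p_m).\tag{3.9}$$
We may assume $p_m\le1/(2D)$. Delete the uncensored observations with $mg(Z_i)<1$. Lemma 2.1 applies to the remaining weights, with bias at most $Dp_m$ and $v=2Dmp_m$. A given cell contains a deleted observation with probability at most $D^2m\int_{mg<1}g\le D^2p_m$. On every other cell the criterion is unchanged. This proves (3.9).

For $K=\lceil\alpha^{-1/s}\rceil$, (2.5) gives $p_m\le2\alpha+C\alpha^2$, whence $\mathcal R_0\le C\alpha$. In the power case $p_m\le Cm^{-1/d}$, and we take $K\asymp n^{1/(2ds+1)}$.

**Lower bound.** It suffices to show that, for every $K\le n$ and all multiplicities, the maximal risk is at least $c\max(K^{-2s},m^{-1/d})$.

- Let $X$ be uniform and $r(x)=\frac12+cK^{-s}\sin(2\pi(M+1)Kx)$. The conditional density $1+12(r(x)-\frac12)(y-\frac12)$ defines a law in $\mathcal P$ with this regression function. Each cell contains $M+1$ periods of the sine, while $r_n-\frac12$ changes sign at most $M$ times in the cell. On one period it has constant sign, and there the squared error is at least $cK^{-2s-1}$. Summing over the cells gives $cK^{-2s}$.

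- Let $X$ and $Y$ be independent and uniform, so that $r=1/2$. For a cell $I$, let $I^+$ be its union with the $M$ cells on each side. Put $A_0=2(2M+1)$ and $A_1=9(M+1)A_0$. Consider the event that, for some $i$,
$$X_i\in I,\qquad W_i\ge A_1m,\qquad\tau(Z_i)\le\tfrac14,\qquad\sum_{l\ne i}W_l1_{\{X_l\in I^+\}}\le A_0m.$$
At most one index can satisfy these conditions. The last condition is independent of the $i$th observation and has probability at least $1/2$, since $E(W\mid X)=1$. The event therefore has probability at least
$$\frac m2\int_{\{\tau\le1/4,\ g\le1/(A_1m)\}}g\,dt\ge cm^{-1/d}.$$
On this event choose a normalized B-spline $B\in\mathcal S$ with $B(X_i)\ge1/(M+1)$. It satisfies $0\le B\le1$ and vanishes outside $I^+$. The normal equations give
$$\sum_lW_lB(X_l)(\tilde r_n(X_l)-Z_l)=0.$$
If $|\tilde r_n-\frac12|\le\frac18$ held on $I^+$, the $i$th term would have modulus at least $9A_0m/8$, and the others would total at most $A_0m$. So $|\tilde r_n-\frac12|>\frac18$ somewhere in $I^+$.

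  By Markov's inequality for polynomials, $|r_n-\frac12|\ge\frac1{16}$ on a subinterval of $I^+$ of length $1/(4M^2K)$. Each cell lies in at most $2M+1$ of the sets $I^+$. Summing over $I$ gives a risk of at least $cm^{-1/d}$. □

**Corollary 3.3.** *Under H′,*
$$\mathcal R_3\le\mathcal R_2\le\mathcal R_1\le C\mathcal R_3^{1/2},\qquad\mathcal R_3\le\mathcal R_4\le C\mathcal R_1,\qquad\mathcal R_0\le C\mathcal R_1^{1/2}\le C\mathcal R_3^{1/4}.$$
*Moreover, $\mathcal R_k\asymp n^{-2s/(2s+1)}$ holds if and only if*

- *for $k=1$: $\int_0^1g^{-1}<\infty$;*
- *for $k=2$: $\int_0^1\tau^2g^{-1}<\infty$, and $g^{-1}$ is integrable near at least one end;*
- *for $k=3$: $\int_0^1\tau^2g^{-1}<\infty$;*
- *for $k=4$: $\int_0^1\tau^2g^{-1}<\infty$, and $\int_t^{1/2}g^{-1}=O(t^{-1/s})$ as $t\to0$.*

*Proof.* Comparing the equations in (2.5) gives $\beta_j\le\alpha_j$ and $\gamma\le\alpha_0$. With $u=\sqrt{\beta_j}$,
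$$\int_u^{1/2}\frac{dt}{g_j}\le u^{-2}\int_u^{1/2}\frac{t^2\,dt}{g_j}=nu^{2+2/s}\le nu^{2+1/s},$$
so $\alpha_j\le\sqrt{\beta_j}$. The inequalities now follow from the two theorems.

Let $\varepsilon_n=n^{-s/(2s+1)}$. By (2.5), $(\alpha_j/\varepsilon_n)^{2+1/s}$ tends to $\int_0^{1/2}g_j^{-1}$, and $(\beta_j/\varepsilon_n)^{2+1/s}$ tends to $\int_0^{1/2}t^2g_j^{-1}$. Finally, $\gamma\le C\varepsilon_n$ is equivalent to $\int_{C\varepsilon_n}^{1/2}g^{-1}\le C^2\varepsilon_n^{-1/s}$, and $\varepsilon_{n+1}/\varepsilon_n\to1$. □

If $\inf g>0$, as in hypothesis H, then (3.9) shows that $\mathcal R_0$ also has Stone's rate. In that case the estimator of [11] cannot be improved in order.

## 4. Examples

Put
$$\rho_n(\kappa)=\begin{cases}n^{-2s/(2s+1)}&\text{if }\kappa<2,\\ (n/\log n)^{-2s/(2s+1)}&\text{if }\kappa=2,\\ n^{-2s/(\kappa s+1)}&\text{if }\kappa>2.\end{cases}$$
If $g(t)\asymp t^a(1-t)^b$, solving (2.5) gives $\alpha_0^2\asymp\rho_n(a+1)$ and $\beta_0^2\asymp\rho_n(\frac{a+1}2)$. The same holds at the other end with $b$ in place of $a$. Also $\gamma^2\asymp n^{-2/(a+1)}$ for $a>1$, while $\gamma^2=O(\log n/n)$ is negligible for $a\le1$.

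### 4.1. Right censored case

Let $L=0$ and $S_R(t)=(1-t)^b$ with $b>1$. Then
$$\mathcal R_0\asymp\rho_n(2b),\qquad\mathcal R_1\asymp\rho_n(b+1),\qquad\mathcal R_2\asymp\mathcal R_3\asymp\mathcal R_4\asymp\rho_n\big(\tfrac{b+1}2\big).$$
For $1<b<3$, Stone's rate is attainable, but not from the uncensored pairs alone.

As $b\to\infty$, the ratio of the exponent of $\mathcal R_0$ to that of $\mathcal R_1$ tends to $1/2$, and its ratio to that of $\mathcal R_3$ tends to $1/4$. So neither exponent in the last chain of Corollary 3.3 can be increased.

### 4.2. Twice censored case

*4.2.1. Power laws.* A Weibull left censoring variable, of the kind simulated in [11], has $F_L(t)\asymp t^a$ near zero, where $a$ is its shape parameter. Table 1 gives the rates when $d=\max(a,b)>1$. Its last column shows that all five can differ.

**Table 1.** The risks when $g(t)\asymp t^a(1-t)^b$

| Procedure or information | Order of the risk | $s=2,\ a=2,\ b=5/2$ |
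|---|---|---|
| Estimator (2.4), best equidistant knots | $\rho_n(2d)$ | $n^{-4/11}$ |
| Uncensored pairs, $g$ known | $\rho_n(d+1)$ | $n^{-1/2}$ |
| The same and all covariates | $\rho_n(\min(a,b)+1)+\rho_n(\frac{d+1}2)$ | $n^{-4/7}$ |
| All data, $g$ known within a factor of two | $\rho_n(\frac{d+1}2)+n^{-2/(a+1)}$ | $n^{-2/3}$ |
| All data, $g$ known | $\rho_n(\frac{d+1}2)$ | $n^{-4/5}$ |

*4.2.2. Exponential decay.* Let $F_L(t)=S_R(1-t)=\exp(1-1/t)$ on $(0,1]$. An integral in (2.5) with lower limit $u$ then equals $\exp((1+o(1))/u)$. Hence $\alpha_j$, $\sqrt{\beta_j}$ and $\gamma$ are all asymptotic to $1/\log n$, and
$$\mathcal R_1\asymp\mathcal R_2\asymp\mathcal R_4\asymp(\log n)^{-2},\qquad\mathcal R_3\asymp(\log n)^{-4}.$$
The square root in Corollary 3.3 is thus attained, both by discarding the censored observations and by not knowing $g$.

### 4.3. Doubly censored case

The limit on the possible improvement does not extend to Turnbull's model. Start from $(L,R)$ as in Section 4.2.2. With probability $1/2$, let $L'=R'$ be uniform on $[0,1]$. Otherwise let $(L',R')=(L,\max(L,R))$. This is a double censorship scheme whose probability of being uncensored is $g/2$.

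The proofs for $\mathcal R_1$ and $\mathcal R_2$ use only the order of this probability, so both risks remain of order $(\log n)^{-2}$. On the other hand, Lebesgue measure on $[0,1]$ has a density $w\le2$ with respect to the law of $R'$. The observable variable $U=1_{\{Y>R'\}}w(R')$ is bounded and satisfies $E(U\mid X,Y)=Y$. When the censoring law is known, Lemma 2.1 therefore gives the rate $n^{-2s/(2s+1)}$.

So the order of $g$ determines the best rate under the twice censorship laws of Section 2, but a double censorship scheme with $g$ of the same order can turn a logarithmic rate into Stone's rate.
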